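# Ratchet: Limits on Rotating Mix Chains against Slow Server Compromise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stadium rearranges its servers into new mix chains every round. This frustrates an attacker who needs time to break into a server, but each rearrangement is another chance of drawing a fully malicious path. We ask whether a better rotation schedule would allow shorter paths.

In our model, each server is independently malicious with probability $f$, and the adversary can take over further servers subject to a budget and a fixed delay. Let paths have at most $L$ servers, let the system run for $K$ delay periods, and let $\beta$ be the probability that the adversary can afford one fixed path of $L$ servers. For permanent takeovers, we give one attack that traces a user with probability at least
$$\frac{K\beta}{K-1+\beta f^{-L}}\;\ge\;\tfrac12\min\{\beta,\;Kf^L\}$$
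against every schedule chosen independently of the adversary, including secret and correlated ones. As the number of servers grows, no such schedule beats the better of a fixed path and independent fresh paths by more than a factor of two. For temporary takeovers, in contrast, we construct schedules whose tracing probability has a bound independent of the number of rounds.

## 1 Introduction

A scalable mixnet lets only a few servers handle each message. If all of them collude, noise cannot protect the sender. The probability of this event sets a minimum path length, and with it a minimum cost in latency and computation.

Stadium [15] sends each message through two chains of servers and draws new chains in every round. One purpose is to keep attackers from compromising a whole chain while it is in use [15, §4.1]. The cost appears in its composition theorem, where the failure probability $\delta$ is multiplied by the number of rounds [15, §7.5]. With a quarter of the servers malicious and $\delta=10^{-4}$, a fixed path needs 7 servers against an attacker who never breaks into a server. Stadium's configuration for $10^5$ rounds uses 16.

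There are many designs between a fixed path and a fresh one. Tor's vanguards replace different hops at different rates and hide long-lived hops behind short-lived ones [8]. Bow-Tie adds a long-lived guard layer to a mixnet [10]. One could also cycle through a secret list of paths, or reuse the same servers in new orders. Earlier analyses evaluate particular designs against particular attacks, which leaves open whether some schedule obtains the benefits of both extremes.

This paper presents Ratchet, an attack that rules this out when compromises are permanent and have a fixed delay. Ratchet knows nothing about the schedule. It sees a path only up to the first server it does not control, and it compromises at most $L$ servers, one at a time. We compute its completion probability exactly, and the answer is the same for every schedule.

Our contributions, all in the model of Section 2, are:

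- A lower bound on $\delta$ for every rotation schedule under permanent compromise. As a bound on tracing, it is tight within a factor approaching two in large deployments. At Stadium's parameters, an attacker with four one-round break-ins forces paths of at least 15 servers.
- A load-balanced arrangement of chains of length $l$. In large deployments with small failure probability, it asymptotically minimizes the chance that any chain is captured, and improves on Stadium's arrangement by a factor of $l$.
- Bounds for temporary compromise that nearly match in large deployments. Here a pool of reusable paths removes the dependence on the number of rounds, and hiding the paths gives a roughly quadratic gain.
- An extension of the lower bound to fault-tolerant paths, where the attacker can bypass some honest servers.

## 2 Goals

This section defines the adversary and the quantity that a schedule tries to minimize.

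### 2.1 Threat Model

There are $m$ servers and $k$ rounds. In each round, a user Alice sends a message along a *path*, a sequence of at most $L\le m$ servers. A *schedule* is any joint distribution of her $k$ paths. It is independent of which servers are vulnerable and of the adversary's actions. This is natural for our main attack, in which compromised servers keep following the protocol.

**Prices.** Each server has a *price* in $\{0,1,2,\dots,\infty\}$, drawn independently from a distribution $\pi$ with $\pi(0)=f\in(0,1)$. The set $W$ of servers with price zero is malicious from the start, as in [15, §7.4]. The adversary has an integer budget $B$ and can compromise any other server by paying its price. We write
$$\beta=\Pr[\text{the sum of $L$ independent prices is at most }B].$$
Under *unit prices*, every honest server costs 1.

**Delay.** A compromise ordered after round $t$ gives control from round $t+\tau$ on, where $\tau\ge1$. It is permanent except in Section 5.4. We divide the rounds into $K=\lceil k/\tau\rceil$ *epochs* of length $\tau$, of which the last may be shorter. The first round of an epoch is its *checkpoint*. An order placed after one checkpoint is in force at the next.

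**Observations.** With *hidden paths*, the adversary sees each path up to and including the first server it does not control. With *public paths*, it sees the whole path when it is used. Stadium reveals at least the hidden view: Alice's link identifies her input chain, and control of that chain identifies her output chain. Attacks on hidden paths also work on public ones.

### 2.2 Privacy

A round is *exposed* if the adversary controls its entire path. The *risk* of a schedule is the supremum, over adversaries, of the probability that some round is exposed.

In Stadium, an exposed round reveals whether Alice is in a conversation, because an idle user's content returns from the dead-drop unchanged. Consider an adversary that announces a conversation only after seeing an exchange in an exposed round. Ignoring accidental collisions of dead-drop identifiers, it never does so when Alice is always idle. When she is always talking, it does so whenever a round is exposed. Hence $(\epsilon,\delta)$-differential privacy over the $k$ rounds requires
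$$\delta\ge\text{risk},$$
for every $\epsilon$ and every amount of noise.

Our lower bounds on risk are therefore lower bounds on $\delta$. Our upper bounds concern exposure only. A complete system must also bound what traffic volumes leak.

### 2.3 Scalability

The lower bounds hold for every $m$. The upper bounds use
$$g=f+\frac{B+L}{m},$$
which accounts for randomly hitting a compromised or repeated server. We call a deployment *large* when $L(B+L)/(fm)=o(1)$. In that case $g^L=(1+o(1))f^L$.

## 3 Overview

A schedule cannot reduce the expected number of checkpoints with a fully malicious path below $Kf^L$. It can only correlate these events, so that they occur rarely and in groups. We turn that correlation into an attack.

**Planting.** Compromising a path gives the same distribution of prices as conditioning on that path having been malicious from the start. If captured paths come in groups, then capturing one path after its use tends to capture another that is still to come.

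**Moving forward in time.** With hidden paths, the adversary must plant one server at a time, and Alice may have changed paths when each compromise completes. After planting hop $j$, Ratchet waits for the next checkpoint whose first $j$ hops it controls. These may be entirely different servers. Moving from each such checkpoint to the next is injective, so it preserves the planted distribution everywhere except at the first one.

**Filling the gap.** With a small probability, Ratchet skips its first $j$ steps and simply waits for that first checkpoint. We choose this probability to restore the missing mass exactly. All dependence on the schedule then disappears.

**Presentation outline.** Section 4 specifies the attack. Section 5 gives the bounds and constructions, and Section 6 treats fault tolerance. The proofs are in the appendices.

## 4 The Ratchet Attack

The attack acts only at checkpoints, numbered $1,\dots,K$. It deletes repeated servers from each path and pads the path to length $L$ with new imaginary servers, whose prices it simulates. Controlling a padded path implies controlling the real one. We may thus assume that the path at checkpoint $t$ consists of distinct servers $v_1(t),\dots,v_L(t)$.

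Let $c$ be the current vector of prices, with compromised servers set to zero. Let $P_j(c)$ be the set of checkpoints whose first $j$ servers all have price zero in $c$. The hidden view tells the adversary whether the current checkpoint is in $P_j(c)$.

We describe a run by states $(j,b,c,t)$. Here $j$ is the *depth*, $b\le B$ is a counter, and $t\in P_j(c)$. The adversary needs to know only the prices of servers it encounters.

### 4.1 Choosing a Start

Let $a_{j,b}=f^{-j}\Pr[\text{the sum of $j$ independent prices is }b]$. Conditioning on the last price gives
$$a_{j,b}=a_{j-1,b}+d_{j,b},\qquad\text{where}\quad d_{j,b}=\sum_{x=1}^{b}a_{j-1,b-x}\,\frac{\pi(x)}{f}.\tag{1}$$
Ratchet draws one *ticket*, with probability proportional to its weight.

- For each checkpoint $t$ there is a ticket of weight 1. It starts the attack in state $(0,0,c,t)$.
- For each $1\le j\le L$ and $0\le b\le B$ there is a ticket $(j,b)$ of weight $d_{j,b}$. It waits for the first $t\in P_j(c)$ and starts in state $(j,b,c,t)$.

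By (1), the weights telescope to
$$Z=K-1+\beta f^{-L}.$$

### 4.2 Advancing

In state $(j-1,b,c,t)$, the adversary sees $v_j(t)$. Let $x$ be its current price.

- **Free step.** If $x=0$, move to $(j,b,c,t)$.
- **Paid step.** If $0<x\le B-b$, compromise the server, producing prices $c'$. Wait for the first $t'>t$ in $P_j(c')$ and move to $(j,b+x,c',t')$.

The attack stops if the price is too high or an awaited checkpoint never comes. It *completes* on reaching depth $L$, at which point the current checkpoint is exposed. Its spending never exceeds the counter, so it respects the budget.

## 5 Privacy Analysis

We first bound the risk of an arbitrary schedule, and then compare the bound with explicit constructions.

### 5.1 Arbitrary Schedules

**Theorem 1.** *With permanent compromise and hidden paths, Ratchet completes against every schedule with probability exactly*
$$p^*=\frac{K\beta}{K-1+\beta f^{-L}}.$$
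*Thus every schedule has risk at least $p^*\ge\frac12\min\{\beta,Kf^L\}$.*

*Proof.* See Appendix A. □

For unit prices and $B\ge L$, the bound is $Kf^L/(1+(K-1)f^L)$. When $Kf^L$ is small, this is asymptotically the union bound over epochs. Correlating the paths therefore cannot stop the per-epoch failure probabilities from adding up.

### 5.2 Fixed and Fresh Paths

The *fixed* schedule always uses the same $L$ distinct servers. The *fresh* schedule draws $L$ independent uniform servers at the start of each epoch. For $\tau=1$, this is Stadium's rule when the input and output chains are drawn independently.

**Theorem 2.** *Even with public paths, the fixed schedule has risk at most $\beta$ and the fresh schedule has risk at most $Kg^L$.*

*Proof.* See Appendix B. □

In a large deployment, the better of these schedules is optimal within a factor $2+o(1)$. Since $1/p^*\le1/\beta+1/(Kf^L)$, the factor is $1+o(1)$ whenever $\beta/(Kf^L)$ tends to zero or infinity. Layered guards and secret paths can gain no more than these factors in our model.

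### 5.3 Arranging All Chains

An operator may want every chain to contain an honest server. An *arrangement* for one mixing phase is an $l\times m$ array whose rows are permutations of the servers and whose columns are the chains. The row condition gives each server one batch at a time. Stadium draws the rows pseudorandomly [15, Appendix A], and we model them as independent uniform permutations.

Arrangements are public when used. The *system risk* of a schedule of arrangements is the supremum, over adversaries, of the probability that some chain is fully controlled in some round.

When $l$ divides $m$, we define the *cyclic* schedule as follows. In each epoch, split the servers uniformly into $m/l$ groups of size $l$. Each group runs the $l$ cyclic shifts of one ordering of its members. This satisfies the row condition.

**Theorem 3.** *Assume permanent compromise, unit prices and $B\ge l$, and define $g$ with $L=l$.*

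1. *The system risk $p$ of any schedule satisfies $p\ge(1-p)^2\,\dfrac{Kmf^l}{l+mf^l}$.*
2. *If $l$ divides $m$, the cyclic schedule has system risk at most $Kmg^l/l$.*
3. *Independent rows, redrawn every round or every epoch, give system risk at least $Kmf^l-\frac12(Kmg^l)^2$.*

*Proof.* See Appendix C. □

Consider a large deployment with $l\mid m$ and $Kmf^l=o(1)$. The optimal system risk is then $(1+o(1))Kmf^l/l$, and the cyclic schedule attains it. Independent rows are worse by a factor of at least $(1-o(1))l$.

### 5.4 Temporary Compromise

Suppose that servers recover from break-ins. We assume unit prices and $B\ge L$. Each order now gives control for $T\tau$ rounds, where $T\ge1$ is an integer, and renewing it costs another unit. Servers in $W$ remain malicious. Put
$$D=T\lfloor B/L\rfloor,\qquad A=B(T+1)\le4LD.$$
The adversary can hold any $L$ servers for $D$ consecutive checkpoints. Its orders cover at most $A$ pairs of a server and an epoch.

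A *pool* of size $M$ is a list of $M$ independent paths, each made of $L$ independent uniform servers. In every epoch, Alice uses a newly drawn uniform entry of the list.

**Theorem 4.** *In this model with hidden paths, every schedule has risk at least $\frac12\min\{1,Kf^L,Df^L\}$. A secret pool of size $M=\lceil AL/f\rceil$ has risk at most $eMg^L$, for any number of rounds.*

**Theorem 5.** *In this model with public paths, every schedule has risk at least $\frac18\min\{1,Kf^L,\sqrt{Df^L}\}$. A pool of suitable size has risk at most $5\sqrt{A(1+\ln m)\,g^L}$, for any number of rounds.*

*Proofs.* See Appendix D. □

Together with the fresh schedule, these theorems determine the optimal risk in large deployments up to factors polynomial in $L$, $1/f$ and $\ln m$. Up to those factors, keeping the risk below a small $\delta$ indefinitely requires $f^L\approx\delta/D$ with hidden paths and $f^L\approx\delta^2/D$ with public ones. Secrecy has little value under permanent compromise, but here it halves the coefficient of $\log(1/\delta)$ in the path length.

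### 5.5 Path Lengths in Practice

We return to permanent compromise and take $f=1/4$, $k=10^5$ and a target risk of $10^{-4}$, following [15, §7.6]. We use unit prices and $\tau=1$. Then
$$p^*=\frac{KS}{4^L(K-1+S)},\qquad S=\sum_{i\le B}\binom Li3^i.$$
Theorems 1 and 2 give the minimum path length over all schedules.

| Break-ins $B$ | Minimum $L$ | $p^*$ with one server fewer | Attained by |
|---|---|---|---|
| 0 | 7 | $2.4\cdot10^{-4}$ | fixed |
| 1 | 10 | $1.07\cdot10^{-4}$ | fixed |
| 2 | 12 | $1.25\cdot10^{-4}$ | fixed |
| 3 | 14 | $1.16\cdot10^{-4}$ | fixed |
| 4 or more | 15 | at least $1.78\cdot10^{-4}$ | fresh, for sufficiently large $m$ |

Against an attacker capable of four break-ins, no rotation schedule can remove more than one server from Stadium's 16-server paths.

## 6 Fault Tolerance Extension

Stadium can recover the key of one unresponsive server per chain, and an attacker can trigger this by disconnecting an honest server [15, §8]. A path may then be exposed without being fully controlled. We extend the lower bound to any monotone exposure rule.

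Let every path have exactly $L$ distinct servers. Its *pattern* in $\{0,1\}^L$ has a 1 at each controlled position. A round is exposed when its pattern satisfies a fixed monotone function $\varphi\not\equiv0$.

For a prefix $x$ of a pattern, let $h(x)$ be the probability that $\varphi=1$ when the remaining bits are independently 1 with probability $f$. Define
$$q=h(\text{empty prefix}),\qquad \Delta_j=\max_{x\in\{0,1\}^{j-1}}\bigl(h(x1)-h(x)\bigr),\qquad H=\sum_{j=1}^L\Delta_j\le L.$$
We assume that the adversary sees the next server whenever the pattern so far has $h>0$. We continue to assume that the schedule does not react to the adversary, including to faults it induces.

**Theorem 6.** *Under these assumptions, with permanent compromise, unit prices and $B\ge L$, every schedule has risk at least $Kq/(Kq+H)$. If $\varphi$ accepts exactly the patterns with at most $r$ zeros, then $H\le r+1$.*

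*Proof.* See Appendix E. □

For example, take two disjoint chains of eight servers, and let the attacker bypass one honest server in each. At $f=1/4$, one chain fails with probability $q_1=25/4^8$. Then $q=q_1^2$. Applying the bound on $H$ to each chain gives $H\le2+2q_1$, since the increments in the first chain are scaled by $q_1$. With $K=10^5$ and $B=16$, every schedule has risk above $0.007$, which is seventy times the target of Section 5.5.

## 7 Related Work

**Guards and rotation.** Wright et al. [16] analyze the predecessor attack, which exploits repeated path selection. Øverlier and Syverson [13] propose layered guards for hidden services. The closest work to ours is the vanguard design of Kadianakis and Perry [8]. It considers an attacker who combines malicious relays with slow compromises to advance along a path, and chooses rotation periods for each layer. Jaggard and Syverson [5] also study adversaries who discover and then attack guards. Elahi et al. [2] and Ma et al. [10] evaluate guard designs by simulation.

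Advancing hop by hop is thus an established attack. What we add is a rule for starting and waiting whose success probability is the same for all schedules. We know of no earlier bound that covers arbitrary correlated schedules.

**Mixnet bounds.** The anonymity trilemma [1] relates anonymity to latency and bandwidth, including when a static set of servers is compromised. Ingo et al. [4] prove mixing guarantees for one run of a parallel mixnet with independently compromised servers. Neither optimizes how paths are correlated across runs. Rotating batches among servers appears in parallel mixing [3], and Atom staggers the positions of servers within groups [9]. The cyclic schedule uses the same device, and our contribution there is its optimality.

**Corruption models and techniques.** Delayed corruption is standard for committee protocols [14], and temporary corruption goes back to Ostrovsky and Yung [12]. Adding a sampled set to a random set and computing the resulting density is the planting argument used for the spread lemma by Mossel et al. [11]. Moving to the next visit of a set is the measure-preserving return map of Kakutani [7] and Kac [6]. Ratchet alternates these two operations. Appendix E also uses the standard Doob transform for conditioning a process one step at a time.

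## 8 Conclusion

Against permanent compromise with a fixed delay, a large deployment has little to gain from elaborate rotation: either a fixed path or a fresh path per epoch is within a factor of about two of the best schedule. Larger gains come from sharing server sets among chains, when all chains must be protected, and from reusing paths, when servers recover. We leave open the exact constant when $\beta\approx Kf^L$, and the case in which compromise delays vary from server to server.

## A Ratchet's Completion Probability

We prove Theorem 1. The schedule is independent of the prices, so we may fix all the padded paths. For a price vector $c$, let $\mu(c)=\prod_v\pi(c_v)$.

**Lemma 7.** *For all $0\le j\le L$, $0\le b\le B$, $c$, and $t\in P_j(c)$, Ratchet visits $(j,b,c,t)$ with probability $a_{j,b}\,\mu(c)/Z$.*

*Proof.* We use induction on $j$. A state of depth zero is visited exactly when $b=0$, the initial prices are $c$, and the ticket for $t$ is drawn. This has probability $a_{0,b}\,\mu(c)/Z$.

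Let $j\ge1$ and $t\in P_j(c)$. A free step reaches $(j,b,c,t)$ exactly when the run visits $(j-1,b,c,t)$. This contributes $a_{j-1,b}\,\mu(c)/Z$. We claim that all other arrivals contribute $d_{j,b}\,\mu(c)/Z$.

**Case 1: $t$ is the first element of $P_j(c)$.** A paid step that produces prices $c$ departs from a checkpoint in $P_j(c)$ and arrives at a later one. So no paid step arrives at $t$. The only other arrival is through ticket $(j,b)$ with initial prices $c$, which has probability $d_{j,b}\,\mu(c)/Z$.

**Case 2: $t$ has an immediate predecessor $s$ in $P_j(c)$.** No ticket starts in this state, and a paid step arriving here must depart from $s$. For $1\le x\le b$, let $c^x$ be $c$ with the price of $v_j(s)$ changed from 0 to $x$. The states whose paid step leads here are exactly $(j-1,b-x,c^x,s)$.

The servers on a path are distinct, so $s\in P_{j-1}(c^x)$ and the induction hypothesis applies. Also $\mu(c^x)=\mu(c)\pi(x)/f$. These states therefore contribute
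$$\sum_{x=1}^b a_{j-1,b-x}\,\frac{\pi(x)}f\cdot\frac{\mu(c)}Z=d_{j,b}\,\frac{\mu(c)}Z.$$

A run visits at most one state of each depth, so the arrivals are disjoint events. Equation (1) completes the induction. □

For each $t$, the vectors $c$ with $t\in P_L(c)$ have total measure $f^L$. Moreover, $\sum_{b\le B}a_{L,b}=\beta f^{-L}$. By Lemma 7, the attack completes at each checkpoint with probability $\beta/Z$, for a total of $K\beta/Z=p^*$. Finally,
$$\frac1{p^*}=\frac{K-1}{K\beta}+\frac1{Kf^L}\le\frac2{\min\{\beta,Kf^L\}}.\qquad\square$$

## B Fixed and Fresh Paths

We prove Theorem 2, starting with a moment bound that later proofs also use.

**Lemma 8.** *For $z\ge0$ and an integer $n\ge1$, $\mathbb E(|W|/m+z)^n\le(f+z+n/m)^n$.*

*Proof.* Let $u_1,\dots,u_n$ be independent uniform servers, independent of $W$. The left side equals $\mathbb E\prod_i(\mathbf 1[u_i\in W]+z)$. Condition on the earlier servers and on whether they belong to $W$. The server $u_i$ repeats one of them with probability at most $n/m$, and otherwise belongs to $W$ with probability $f$. Each factor thus has conditional mean at most $f+z+n/m$. □

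Write $w=(|W|+B)/m$. The lemma gives
$$\mathbb E(w+z)^L\le(g+z)^L.\tag{2}$$

A fixed path can be exposed only if its total price is at most $B$, which has probability $\beta$.

For the fresh schedule, every order in force during an epoch was placed before that epoch's path was drawn. These orders and $W$ cover at most $|W|+B$ servers. Given the past and $W$, the epoch therefore contains an exposed round with probability at most $w^L$. Equation (2) and a union bound give $Kg^L$. □

## C Arrangements

We prove Theorem 3. Under unit prices, we identify a price vector with its set $C$ of zeros and write $\mu(C)=\Pr[W=C]$. For every fixed set $S$, independence gives the planting identity
$$\Pr[W\cup S=C]=\mu(C)\,f^{-|S|}\,\mathbf 1[S\subseteq C].\tag{3}$$

**Part 1.** Put $q=f^l$. Pad each chain to $l$ distinct servers, using imaginary servers that appear nowhere else. Let $N_t(C)$ count the chains at checkpoint $t$ that lie in $C$. Let $N^*(C)$ be the last nonzero $N_t(C)$, or zero if there is none. Expectations are over the schedule and an independent $C\sim\mu$.

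An adversary that does nothing shows that $p\ge\Pr[N^*>0]$.

A second adversary picks a uniform checkpoint $t$ and a uniform chain at that checkpoint, and compromises the chain after seeing it. Let $C$ be the resulting controlled set. This adversary can fail only if $t$ is the last checkpoint with $N_t(C)>0$. By (3),
$$1-p\le\frac{\mathbb EN^*}{Kmq}.\tag{4}$$

Fix the arrangement at $t$, and let chains $i$ and $i'$ share $n_{ii'}$ servers. Each server lies in at most $l$ chains, so $\sum_{i'}n_{ii'}\le l^2$. Convexity gives $f^{l-n}\le q+n/l$ for $0\le n\le l$. Hence
$$\mathbb EN_t^2=q\sum_{i,i'}f^{\,l-n_{ii'}}\le mq(mq+l).$$
The bound also holds after averaging over arrangements. By Cauchy–Schwarz,
$$(\mathbb EN^*)^2\le\Pr[N^*>0]\sum_t\mathbb EN_t^2\le p\,Kmq(mq+l).$$
Substituting into the square of (4) proves the claim.

**Part 2.** Each group is a uniform $l$-subset, drawn after the orders affecting its epoch were placed. Given the past and $W$, it is fully controlled with probability at most $w^l$. There are $Km/l$ groups in total, and (2) applies.

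**Part 3.** Let the adversary do nothing, and put $y=|W|/m$. Given $W$, each of the $Km$ chains at checkpoints lies in $W$ with probability $y^l$. Any two do so with probability at most $y^{2l}$, because distinct rows are independent and entries within a row are sampled without replacement. Inclusion–exclusion bounds the system risk below by
$$Km\,\mathbb Ey^l-\tfrac12(Km)^2\,\mathbb Ey^{2l}.$$
Jensen's inequality gives $\mathbb Ey^l\ge f^l$. Lemma 8 and $B\ge l$ give $\mathbb Ey^{2l}\le g^{2l}$. □

## D Temporary Compromise

We prove Theorems 4 and 5. Let $U_t$ be the set of servers with an order in force during any part of epoch $t$. Call the epoch *active* if $U_t\ne\emptyset$. The set $U_t$ is determined before the epoch's pool index is drawn. An order meets at most $T+1$ epochs, so
$$|U_t|\le B,\qquad\sum_t|U_t|\le A.\tag{5}$$
An epoch can contain an exposed round only if its path lies in $W\cup U_t$.

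**Hidden paths, lower bound.** Run Ratchet with budget $L$ on the first $\min\{K,D\}$ checkpoints. Replace each order by $\lfloor B/L\rfloor$ consecutive orders, so that no compromise expires during the attack. Theorem 1 applies with $\beta=1$.

**Hidden paths, upper bound.** Condition on $W$ and consider one pool entry $(v_1,\dots,v_L)$. For $0\le j\le L$, let $E_j$ be the event that some epoch $t$ uses this entry and has $v_1,\dots,v_j\in W\cup U_t$. Thus $E_j\subseteq E_{j-1}$.

Suppose that $E_{j-1}$ first occurs in epoch $s$. Before that epoch, this entry's $j$th hop has not been observed and has not affected any decision. It is therefore still uniform, and lies in $W\cup U_s$ with probability at most $w$.

If it does not, then $v_j\notin W$, and $E_j$ requires a later active epoch to draw this entry. By (5), there are at most $A$ active epochs. Each draws the entry with conditional probability $1/M$. Hence
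$$\Pr[E_j\mid E_{j-1},W]\le w+A/M.$$
Multiply over $j$, sum over the entries, and apply (2). Since $A/M\le f/L\le g/L$, the risk is at most
$$M(g+A/M)^L\le M g^L(1+1/L)^L\le eMg^L.$$
This proves Theorem 4. □

**Public paths, lower bound.** Pad the paths as in Section 4 and put $q=f^L$. Let $p$ be the risk. We may assume $p\le1/2$.

Split the checkpoints into $J=\lceil K/D\rceil$ windows, each of at most $D$ consecutive checkpoints. Say that $C$ *captures* a checkpoint if it contains that checkpoint's path. Let $R(C)$ count the windows with a captured checkpoint. Over the schedule and $C\sim\mu$, we have $\mathbb ER\le Kq$. We use three adversaries.

The first does nothing. By Cauchy–Schwarz,
$$p\ge\Pr[R>0]\ge(\mathbb ER)^2/\mathbb ER^2.\tag{6}$$

The second picks a uniform checkpoint $t$ and holds its path for the next $D$ checkpoints. Let $C$ be the union of $W$ and this path. The adversary can fail only if $t$ is the last checkpoint in its window that $C$ captures. By (3), $1-p\le\mathbb ER/(Kq)$, so $\mathbb ER\ge Kq/2$.

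The third picks a uniform $t$ and an independent uniform window. If the window starts after $t$, it holds the path of $t$ throughout that window. For each $C$, there are at least $\binom{R(C)}2$ pairs of a captured checkpoint and a later window with a captured checkpoint. By (3), $p\ge\mathbb E\binom R2/(KqJ)$. It follows that
$$\mathbb ER^2=\mathbb ER+2\,\mathbb E\tbinom R2\le Kq(1+2pJ).$$

Substituting both estimates into (6) gives
$$p+2p^2J\ge Kq/4.$$
If $D\ge K$, then $J=1$, and $p\le1/2$ yields $p\ge Kq/8$. Otherwise $J\le2K/D$, so either $p\ge Kq/8$ or $p^2\ge Dq/32$. Each case gives the stated bound.

**Public paths, upper bound.** We let the adversary know the whole pool. For a set $U$, let $N(U)$ count the entries that lie in $W\cup U$. Define
$$Y=\max_{|U|\le B}\bigl(N(U)-|U|\ln m\bigr)\ge0.$$
Given $W$, each $N(U)$ with $|U|\le B$ is binomial with mean at most $Mw^L$. Thus $\mathbb E[e^{N(U)}\mid W]\le\exp(2Mw^L)$. Since $\sum_Um^{-|U|}\le(1+1/m)^m\le e$, we obtain
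$$\mathbb E[e^Y\mid W]\le\exp(1+2Mw^L).$$
Jensen's inequality given $W$, followed by (2), gives $\mathbb EY\le1+2Mg^L$.

An inactive epoch can be exposed only if some entry lies in $W$, an event of probability at most $Mg^L$. An active epoch $t$ is exposed with conditional probability at most $N(U_t)/M\le(Y+|U_t|\ln m)/M$. By (5), the risk is at most
$$Mg^L+\frac{A(1+\ln m)}M+2Ag^L.$$
Put $\rho=\sqrt{A(1+\ln m)g^L}$ and choose $M=\lceil\rho/g^L\rceil$. The bound is then at most $2\rho+(2A+1)g^L\le2\rho+3\rho^2$. This is at most $5\rho$ when $\rho\le1$, and the claim is trivial otherwise. This proves Theorem 5. □

## E Monotone Exposure Rules

We prove Theorem 6 with a weighted version of Ratchet. Fix the paths. Let $h_j(C,t)$ be the value of $h$ on the first $j$ bits of the pattern at checkpoint $t$ under the controlled set $C$.

For each $j$ and $C$, lay out consecutive half-open intervals $I_j(C,1),\dots,I_j(C,K)$, starting at zero. The length of $I_j(C,t)$ is $h_j(C,t)-h_{j-1}(C,t)$ if $v_j(t)\in C$, and zero otherwise. By monotonicity, the lengths lie in $[0,\Delta_j]$. An adversary controlling $C$ can compute each length when its checkpoint arrives. Either it sees the first $j$ servers, or it sees a prefix with $h=0$, in which case the length is zero.

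**The attack.** States are triples $(j,C,t)$ with $h_j(C,t)>0$. Each checkpoint $t$ has a ticket of weight $q$ that starts in $(0,W,t)$. Each depth $j$ has a ticket of weight $\Delta_j$. That ticket picks a uniform $u\in[0,\Delta_j)$ and starts in $(j,W,t)$ at the checkpoint with $u\in I_j(W,t)$. The total weight is $Z=Kq+H$.

In state $(j-1,C,t)$, let $x$ be the pattern so far and let $v=v_j(t)$.

- If $v\in C$, move to $(j,C,t)$.
- If $v\notin C$, move to $(j,C,t)$ with probability $h(x0)/h(x)$.
- In the remaining case, compromise $v$ and set $C'=C\cup\{v\}$. Pick a uniform $u\in I_j(C',t)$ and move to $(j,C',t')$, where $u+\Delta_j\in I_j(C',t')$.

In the last case $t'>t$, because no interval is longer than $\Delta_j$. Finding $t'$ requires only the interval lengths from $t$ onward, and the length at $t$ is $h(x1)-h(x)$. The attack stops if a required interval does not exist.

**Lemma 9.** *The attack visits $(j,C,t)$ with probability $\mu(C)h_j(C,t)/Z$.*

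*Proof.* This holds for $j=0$ by the choice of tickets. Assume it for $j-1$, and let $x$ be the first $j-1$ bits at $t$ under $C$.

If $v_j(t)\notin C$, the interval $I_j(C,t)$ is empty. The only arrival is from $(j-1,C,t)$, and it has probability $\mu(C)h(x0)/Z$, as required.

Now let $v_j(t)\in C$. The arrival from $(j-1,C,t)$ contributes $\mu(C)h(x)/Z$. Since the servers on a path are distinct, removing $v_j(t)$ from $C$ does not change $x$. So a compromise at depth $j$ and checkpoint $t$ produces the set $C$ with probability
$$\frac{\mu(C)}Z\cdot\frac{1-f}f\bigl(h(x)-h(x0)\bigr)=\frac{\mu(C)}Z\bigl(h(x1)-h(x)\bigr)=\frac{\mu(C)}Z\,|I_j(C,t)|.$$
The first equality uses $h(x)=fh(x1)+(1-f)h(x0)$.

This holds at every checkpoint with a nonempty interval. The points $u$ chosen after such compromises therefore have constant density $\mu(C)/Z$ on the union of the intervals. Shifting them by $\Delta_j$ vacates $[0,\Delta_j)$, and the ticket for depth $j$ fills that range with the same density. Thus $I_j(C,t)$ receives mass $\mu(C)(h(x1)-h(x))/Z$. Adding the first contribution gives $\mu(C)h(x1)/Z$. □

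A state of depth $L$ is an exposed checkpoint. Summing Lemma 9 over $C$ and $t$ shows that the attack reaches one with probability $Kq/(Kq+H)$.

It remains to bound $H$ when $\varphi$ accepts the patterns with at most $r$ zeros. Let $x\in\{0,1\}^{j-1}$ have $z$ zeros. Then
$$h(x1)-h(x)=(1-f)\Pr[\mathrm{Bin}(L-j,1-f)=r-z].$$
Consequently,
$$H\le\sum_{i=0}^r\;\sum_{n\ge0}(1-f)\Pr[\mathrm{Bin}(n,1-f)=i].$$
The summand is the probability that the $(i+1)$st success in independent trials with success probability $1-f$ occurs at trial $n+1$. Each inner sum equals 1, so $H\le r+1$. □
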